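\documentclass[11pt]{article}
\usepackage[hmargin=2.2cm,vmargin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{LEM}[THM]{Lemma}
\theoremstyle{definition}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{REM}[THM]{Remark}
\newtheorem{EX}[THM]{Example}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assH}{Assumption H}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\Qo}{Q^{\circ}}
\newcommand{\sD}{\sigma^{\top}D_x}
\newcommand{\step}[2]{\medskip\noindent\underline{Step #1}: #2\par\smallskip\noindent}
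\DeclareMathOperator*{\esssup}{ess\,sup}

\title{On uniqueness for switching control problems\\ with costs discontinuous in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study the system of variational inequalities attached to a finite horizon switching problem for a possibly degenerate diffusion. For switching costs that are c\`adl\`ag in time, Hamad\`ene, Jasso-Fuentes and Osorio-Agudelo obtained a weak viscosity solution, with no uniqueness statement. We supplement the viscosity inequalities with a jump condition which records the order in which the costs become available, and we prove existence and uniqueness among functions of polynomial growth. No regularity in time is required of the costs. They are non-negative, of polynomial growth and equicontinuous in space, and their lower limits from the right have no free loop. The generators are Lipschitz, diagonal in the gradient, and need not be monotone. For Borel costs, the solution gives the value of the switching problem. We then return to c\`adl\`ag costs bounded away from zero and to monotone generators, and find the smallest and the largest weak solution of polynomial growth. Such solutions are unique, up to semicontinuous envelopes, for all payoffs if and only if the costs before and after each jump satisfy a min-plus inequality. This inequality always holds for two modes and can fail for three or more.
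\end{abstract}

\section{Introduction}

In a switching problem a controller runs a system in one of finitely many modes, earns a payoff which depends on the mode, and pays $g_{ij}$ each time the mode is changed from $i$ to $j$. The management of a power plant is a standard example (see Carmona and Ludkovski \cite{CL}). When the randomness comes from a diffusion, one expects the optimal payoff to be the only solution of a system of variational inequalities with interconnected obstacles.

For continuous costs this is well understood. Djehiche, Hamad\`ene and Popier \cite{DHP} and Hu and Tang \cite{HT} describe the optimal payoff through Snell envelopes and reflected backward stochastic differential equations (RBSDEs). El Asri and Hamad\`ene \cite{EH} and Hamad\`ene and Morlais \cite{HM} prove existence and uniqueness of a continuous viscosity solution. Hamad\`ene, Mnif and Neffati \cite{HMN} remove the monotonicity assumption on the generators.

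Less is known when the costs jump in time. Martyr \cite{Ma} treats signed, quasi-left-continuous costs by probabilistic methods. Klimsiak \cite{Kl} solves obstacle problems with irregular barriers, and related switching systems, for operators given by semi-Dirichlet forms. His solutions are defined quasi-everywhere by means of reaction measures, and his generators do not depend on the gradient. The work closest to ours is that of Hamad\`ene, Jasso-Fuentes and Osorio-Agudelo \cite{HJO}. For c\`adl\`ag costs bounded below by a positive constant and for monotone generators, they solve the system of RBSDEs and show that it yields a viscosity solution in a weak sense, defined through semicontinuous envelopes \cite[Theorem 4.9]{HJO}. Whether this property determines the solution is not decided there, and we know of no later work that decides it.

We show that in general it does not, and we supply the missing condition. At a jump time $t$, the envelopes allow a chain of switches to pay $g(t)$ first and $g(t-)$ afterwards, which no controller can do. We therefore prescribe that jumps are resolved in the order of time, and call the resulting solutions \emph{chronological}. Our main result, Theorem \ref{main}, gives existence and uniqueness of a chronological solution of polynomial growth, its continuity in space and the exact value of its jumps. The costs may depend on time in an arbitrary way. We only ask that they be non-negative, of polynomial growth and equicontinuous in space, and that their lower limits from the right have no free loop. The generators are Lipschitz and diagonal in the gradient, as in \cite{HJO}, but need not be monotone; if they are, a comparison principle holds. In the setting of \cite{HJO}, Theorem \ref{weak} shows that the solution found there is the smallest weak solution, identifies the largest one, and gives necessary and sufficient conditions for uniqueness.

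Several of our tools are borrowed. Half-relaxed limits are due to Barles and Perthame \cite{BP}. The use of the absence of free loops at a maximum point goes back at least to Ishii and Koike \cite{IK}. Switching on a finite grid of dates is studied by Chassagneux, Elie and Kharroubi \cite{CEK}. Our jump condition extends to all times the relaxed terminal condition of Bouchard \cite{Bo}, and the distinction between acting just before, at, and just after an instant is that of the divided stopping times in El Karoui \cite{EK}. Distinct extremal weak solutions are also known to occur for Hamiltonians that are discontinuous in space (see Barles, Briani and Chasseigne \cite{BBC}).

Section \ref{s2} contains the assumptions, the notion of solution and two lemmas. Existence and uniqueness are proved in Section \ref{s3}. Section \ref{s4} connects the solution with RBSDEs and with the switching problem. Section \ref{s5} is devoted to the weak solutions of \cite{HJO}.

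\subsection{Notation and terminology}

We fix $T>0$ and a $d$-dimensional Brownian motion $B$ with its completed natural filtration $(\mathcal F_t)$.
\begin{itemize}[leftmargin=*]
\item $\ci=\{1,\dots,q\}$ with $q\ge2$, $Q=[0,T]\times\R^r$ and $\Qo=(0,T)\times\R^r$. The open ball of $\R^r$ with center $x$ and radius $\rho$ is $\cb_\rho(x)$.
\item For $y\in\R^q$ we put $\|y\|=\max_i|y^i|$. Inequalities, limits and the operations $\vee,\wedge$ on vectors and matrices are taken entry by entry, and $[y,y']=\{a:y\le a\le y'\}$. A scalar added to a vector or a matrix is added to each entry.
\item $\Pi$ is the class of functions bounded in norm by $C(1+|x|^p)$ for some $C,p$ independent of $t$.
\item For a locally bounded $v$, the envelopes $v^*(t,x)$ and $v_*(t,x)$ are the upper and lower limits of $v(s,x')$ as $(s,x')\to(t,x)$ with $s<T$. The point $(t,x)$ itself is allowed if $t<T$.
\item $v^+$ and $v_+$ are the same limits restricted to $s>t$, and $v^-$ and $v_-$ are those restricted to $s<t$. These symbols never denote positive or negative parts. Note that $(v^*)^\pm=v^\pm$ and $(v_*)_\pm=v_\pm$.
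\item If $v^+=v_+$ on $\{t\}\times\R^r$, then $v(s,\cdot)$ converges locally uniformly as $s\downarrow t$ to a continuous function, written $v(t+,\cdot)$. The same applies to $v(t-,\cdot)$.
\item $\mathscr S^2$ is the space of adapted c\`adl\`ag processes with square integrable supremum, and $\mathcal H^{2,d}$ that of progressive $\R^d$-valued processes in $L^2(dt\otimes d\mathbb P)$.
\item Test functions are of class $C^{1,2}$. We write usc and lsc for upper and lower semicontinuous.
\end{itemize}

\section{Model definition and preliminary results}\label{s2}

Let $X^{t,x}$ solve $dX_s=b(s,X_s)ds+\sigma(s,X_s)dB_s$ with $X_t=x$, and let
$\cl=\frac12\mathrm{Tr}(\sigma\sigma^\top D^2_{xx})+b^\top D_x$. For $i\in\ci$, a test function $\phi$ and $a\in\R^q$, set
\[
H_i[\phi](t,x,a)=-(\partial_t+\cl)\phi(t,x)-f_i\big(t,x,a,\sD\phi(t,x)\big).
\]
The system under study is, formally,
\begin{equation}\label{sys}
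\min\Big\{v^i-\max_{j\ne i}(v^j-g_{ij})\,;\ H_i[v^i](t,x,v)\Big\}=0,\qquad v^i(T,\cdot)=h_i,\qquad i\in\ci .
\end{equation}

A \emph{cost matrix} is a $q\times q$ matrix $G$ with non-negative entries and zero diagonal. The cost of a path $i_0,\dots,i_N$ is $\sum_{k=1}^NG_{i_{k-1}i_k}$. We say that $G$ has \emph{no free loop} if this cost is positive whenever $N\ge2$, $i_N=i_0$ and $i_1,\dots,i_N$ are distinct. The following is assumed throughout.

\begin{assA}\
\begin{enumerate}[label=(A\arabic*)]
\item $b$ and $\sigma$ are continuous on $Q$, and Lipschitz in $x$ uniformly in $t$.
\item Each $f_i:Q\times\R^q\times\R^d\to\R$ is continuous, $f_i(\cdot,\cdot,0,0)\in\Pi$, and for some $L$,
\[
|f_i(t,x,y,z)-f_i(t,x,y',z')|\le L(\|y-y'\|+|z-z'|).
\]
For each $R$ there is a modulus $\omega_R$ such that $|f_i(t,x,y,z)-f_i(t,x',y,z)|\le\omega_R(|x-x'|(1+|z|))$ when $|x|,|x'|,\|y\|\le R$.
\item $h=(h_i)_{i\in\ci}$ is continuous and of polynomial growth.
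\item $g(t,x)=(g_{ij}(t,x))$ is a cost matrix, $g\in\Pi$, and $\sup_t|g_{ij}(t,x')-g_{ij}(t,x)|\to0$ as $x'\to x$, for all $x,i,j$. For $t<T$, the matrix $g_+(t,x)$ has no free loop.
\end{enumerate}
\end{assA}

By equicontinuity, $g_+(t,x)=\liminf_{s\downarrow t}g(s,x)$ and $g_-(t,x)=\liminf_{s\uparrow t}g(s,x)$, and both are continuous in $x$. Assumption (A4) allows, for instance, $g_{ij}(t,x)=1+\mathbf 1_{E_{ij}}(t)$ for $i\neq j$, with arbitrary sets $E_{ij}\subset[0,T]$. The next condition is in force only where we say so.
\begin{enumerate}
\item[(M)] Each $f_i$ is non-decreasing in each of $y^1,\dots,y^q$.
\end{enumerate}

Let $G$ be a cost matrix. Denote by $\widehat G_{ik}$ the least cost of a path from $i$ to $k$. It is attained by a path with fewer than $q$ steps, and $\widehat G_{ii}=0$. For $y\in\R^q$ define
\[
M_i[G]y=\max_{j\ne i}(y^j-G_{ij}),\qquad D[G]=\{y:\ y^i\ge M_i[G]y\ \ \forall i\},\qquad (P[G]y)^i=\max_{k\in\ci}(y^k-\widehat G_{ik}).
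\]

\begin{LEM}\label{alg}
\begin{enumerate}[label=(\roman*)]
\item $P[G]y$ is the least element of $D[G]$ above $y$, and
\begin{equation}\label{fix}
(P[G]y)^i=y^i\vee M_i[G](P[G]y).
\end{equation}
\item $P[G]y$ is continuous in $(G,y)$, non-decreasing in $y$ and non-increasing in $G$, and $P[G](y+c)=P[G]y+c$ for $c\in\R$. The set $D[G]$ is stable under $\wedge$. If $G'\le G$, then $P[G]P[G']=P[G']P[G]=P[G']$.
\item Suppose $G$ has no free loop. If $y\in\R^q$ and $w\in D[G]$, then some index $i$ maximizing $y^i-w^i$ satisfies $y^i>M_i[G]y$. Consequently, if $c\in\R^q$ and $y^i\le c^i\vee M_i[G]y$ for all $i$, then $y\le P[G]c$.
\end{enumerate}
\end{LEM}

\begin{proof}
(i) We have $\widehat G_{ik}\le G_{ij}+\widehat G_{jk}$, with equality for some $j\ne i$ when $k\ne i$. This gives \eqref{fix}, hence $y\le P[G]y\in D[G]$. If $y\le w\in D[G]$, summing along a path gives $w^i\ge w^k-\widehat G_{ik}$, so $w\ge P[G]y$.

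(ii) Only the last claim needs an argument. It follows from (i), from $D[G']\subset D[G]$ and from $y\le P[G]y\le P[G']y$.

(iii) Let $i$ be a maximizer with $y^i\le y^j-G_{ij}$ for some $j\ne i$. As $w^j\le w^i+G_{ij}$, the index $j$ is a maximizer too. If every maximizer had such a successor, we would obtain a loop, and summing along it would show that it is free. For the last claim take $w=P[G]c$. The index just found satisfies $y^i\le c^i\le w^i$, so $y\le w$.
\end{proof}

At a point $(t,x)$ we write
\[
P^-=P[g_-(t,x)],\qquad P^0=P[g(t,x)],\qquad P^+=P[g_+(t,x)],\qquad \Gamma=P^-P^0P^+ ,
\]
where $P^-$ and $\Gamma$ are defined for $t>0$. The terminal condition enters through a convention: \emph{at $t=T$, the map $P^+$ is the identity, and $v^+(T,\cdot)=v_+(T,\cdot)=v(T+,\cdot)=h$ for every $\R^q$-valued function $v$.}

\begin{DEF}\label{chrono}
Let $v:Q\to\R^q$ be locally bounded.
\begin{description}
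\item[(1)] $v$ is a \emph{chronological subsolution} of \eqref{sys} if:
\begin{enumerate}[(a)]
\item whenever $v^{i*}-\phi$ has a local maximum at $(t,x)\in\Qo$ and $v^{i*}>M_i[g_*]v^*$ at that point, $H_i[\phi](t,x,a)\le0$ for some $a\in[v_*(t,x),v^*(t,x)]$;
\item $v\le P^0P^+v^+$ on $Q$, and $v^-\le\Gamma v^+$ on $(0,T]\times\R^r$.
\end{enumerate}
\item[(2)] $v$ is a \emph{chronological supersolution} of \eqref{sys} if:
\begin{enumerate}[(a)]
\item whenever $v^i_*-\phi$ has a local minimum at $(t,x)\in\Qo$, $H_i[\phi](t,x,a)\ge0$ for some $a\in[v_*(t,x),v^*(t,x)]$;
\item $v_+=P^+v_+$ and $v\ge P^0v_+$ on $Q$, and $v_-\ge\Gamma v_+$ on $(0,T]\times\R^r$.
\end{enumerate}
\item[(3)] A \emph{chronological solution} is a function with both properties.
\end{description}
\end{DEF}

\begin{REM}\label{cont}
Under (M) one may take $a=v^*(t,x)$ in (1a) and $a=v_*(t,x)$ in (2a). Suppose now that $g$ and $v$ are continuous and $h\in D[g(T,\cdot)]$. Then (1b) says that $v(T,\cdot)\le h$, and (2b) says that $v\in D[g]$ and $v(T,\cdot)\ge h$. We thus recover the usual viscosity solutions in $\Qo$.
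\end{REM}

We shall work locally with scalar equations. Let $\cc=(t_0,t_1)\times\cb$, where $0\le t_0<t_1\le T$ and $\cb$ is an open ball, and let $F$ be continuous on $\overline\cc\times\R^d$. Consider
\begin{equation}\label{scal}
-(\partial_t+\cl)\psi=F(t,x,\sD\psi)\quad\text{in }\cc .
\end{equation}
For $\psi$ bounded on $\cc$, let $\overline\psi$ and $\underline\psi$ be its usc and lsc envelopes on $\overline\cc$, the limits being taken from within $\cc$.

\begin{LEM}\label{sc}
Let $\psi$ be a bounded usc viscosity subsolution of \eqref{scal}.
\begin{enumerate}[label=(\roman*)]
\item If $\overline\psi-\phi$ has a local maximum relative to $\overline\cc$ at $(t_0,x)$ with $x\in\cb$, then $\phi$ satisfies the subsolution inequality there. The symmetric statement holds for supersolutions.
\item Suppose that $F$ is Lipschitz in $z$ and $|F(t,x,z)-F(t,x',z)|\le\omega(|x-x'|(1+|z|))$ for a modulus $\omega$. Let $\psi'$ be a bounded lsc supersolution. If $\overline\psi\le\underline{\psi}'$ on $(\{t_1\}\times\overline\cb)\cup([t_0,t_1]\times\partial\cb)$, then $\overline\psi\le\underline\psi'$ on all of $\overline\cc$.
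\item Let $\cb=\cb_\rho(x)$ and $K>0$. There is $C_0>0$, depending only on $x,\rho,K,L,b,\sigma$, with the following property. For $\bar t\in[t_1,T]$ put
\begin{equation}\label{beta}
\beta(s,x')=2K\rho^{-2}|x'-x|^2+C_0(\bar t-s).
\end{equation}
If $F=K+L|z|$, $|\psi|\le K$, $c\ge-K$ and $\overline\psi\le c+\beta$ on $\{t_1\}\times\overline\cb$, then $\overline\psi\le c+\beta$ on $\overline\cc$.
\end{enumerate}
\end{LEM}

\begin{proof}
(i) We may take the maximum to be strict. Since $\overline\psi(t_0,x)$ is a limit of values of $\psi$ in $\cc$, the function $\psi-\phi-\eta/(t-t_0)$ has local maxima in $\cc$ which tend to $(t_0,x)$ as $\eta\downarrow0$. At these points $-(\partial_t+\cl)\phi+\eta(t-t_0)^{-2}\le F(\cdot,\cdot,\sD\phi)$. Drop the term in $\eta$ and pass to the limit.

(ii) For $t>t_0$ this is the classical comparison theorem on a bounded cylinder: see the proof of \cite[Theorem 8.2]{CIL}, with time reversed. Its structure condition follows from (A1) and the assumptions on $F$, as in \cite[Example 3.6]{CIL}. To include $t=t_0$, freeze $b,\sigma,F$ for $t\le t_0$ at their values at $t_0$. Let $C$ bound $|\psi|$, $|\psi'|$ and $|F(\cdot,\cdot,0)|$. On $[t_0-1,t_0)\times\overline\cb$, extend $\overline\psi$ by $-C(1+t_0-t)$ and $\underline\psi'$ by $C(1+t_0-t)$. By (i), the extensions are a usc subsolution and an lsc supersolution in $(t_0-1,t_1)\times\cb$, and the classical theorem applies to them.

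(iii) Choose $C_0$ such that $-(\partial_t+\cl)\beta\ge K+L|\sD\beta|$ on $[0,T]\times\overline\cb$. On the lateral boundary $c+\beta\ge K$, so (ii) applies.
\end{proof}

Finally, $b$ and $\sigma$ have linear growth. Hence for each $p\ge1$ we can fix $\lambda>0$ such that $\chi_p(t,x)=e^{\lambda(T-t)}(1+|x|^2)^p$ satisfies
\begin{equation}\label{chi}
-(\partial_t+\cl)\chi_p-L|\sD\chi_p|\ge(4L+1)\chi_p .
\end{equation}

\section{Existence and uniqueness of the solution}\label{s3}

One cannot hope to show that a usc subsolution lies below an lsc supersolution, because this already fails for the two envelopes of a solution that jumps. We compare their limits from the right instead.

\begin{PROP}\label{comp}
Let $V,W:\Qo\to\R^q$ belong to $\Pi$, with $V$ usc and $W$ lsc. Assume the following.
\begin{enumerate}[label=(\roman*)]
\item If $V^i-\phi$ has a local maximum at a point $(t,x)$ where $V^i>M_i[g_*]V$, then $H_i[\phi](t,x,a)\le0$ for some $a\le V(t,x)$. If $W^i-\phi$ has a local minimum at $(t,x)$, then $H_i[\phi](t,x,a)\ge0$ for some $a\ge W(t,x)$.
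\item Either (M) holds, or the vectors $a$ in (i) can always be taken in $[W(t,x),V(t,x)]$.
\item $W_+=P^+W_+$ on $Q$. Moreover $V^-\le\Gamma V^+$ and $W_-\ge\Gamma W_+$ on $(0,T]\times\R^r$.
\end{enumerate}
Then $V^+\le W_+$ on $Q$.
\end{PROP}

\begin{proof}
Let $\Delta=\max_i(V^{i,+}-W^i_+)$ on $Q$, so that $\Delta(T,\cdot)=0$.

\step1{Choice of a point and of a mode.}
The map $\Gamma$ is monotone and commutes with the addition of scalars. So (iii) gives
\begin{equation}\label{left}
V^--W_-\le\Delta\quad\text{on }(0,T]\times\R^r .
\end{equation}
It follows that $\Delta$ is usc on $Q$. Indeed, let $(t_n,x_n)\to(t,x)$. If $t_n\ge t$ for all $n$, then $\limsup V^+(t_n,x_n)\le V^+(t,x)$ and $\liminf W_+(t_n,x_n)\ge W_+(t,x)$. If $t_n<t$ for all $n$, the same holds with $V^-(t,x)$ and $W_-(t,x)$ on the right-hand sides, and we use \eqref{left}.

Take $\chi=\chi_p$ with $p$ so large that $\Delta/\chi\to0$ as $|x|\to\infty$, and suppose that $m=\sup_Q\Delta/\chi>0$. The supremum is attained at some $(t_0,x_0)$ with $t_0<T$. Put
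\[
\Delta_0=m\chi(t_0,x_0),\qquad y=V^+(t_0,x_0),\qquad w=W_+(t_0,x_0),\qquad G=g_+(t_0,x_0).
\]
Since $w\in D[G]$, Lemma \ref{alg}(iii) provides an index $i$ and $\kappa\in(0,\Delta_0/2]$ with
\begin{equation}\label{mode}
y^i-w^i=\Delta_0,\qquad y^i\ge M_i[G]y+5\kappa .
\end{equation}

\step2{Choice of a cylinder.}
Let $\theta=\Delta_0/2$, $a_0=w-\kappa$ and $\Psi(t,x)=m\chi(t,x)+|x-x_0|^4+\theta(t-t_0)$. We can choose $\cb=\cb_\rho(x_0)$ and $t_1=t_0+\delta<T$ so that, on $(t_0,t_1]\times\overline\cb$,
\begin{gather}
V\le y+\kappa,\qquad W\ge a_0,\qquad g_*\ge G-\kappa,\qquad m\chi\ge\Delta_0-\kappa,\label{c1}\\
-(\partial_t+\cl)\Psi-L|\sD\Psi|\ge4L\Delta_0 .\label{c2}
\end{gather}
For \eqref{c2}, note that the inequality is strict at $(t_0,x_0)$ by \eqref{chi}. Let $C_1=\sup_{[0,T]\times\overline\cb}|f_i(\cdot,\cdot,a_0,0)|$. Keeping $\rho$ fixed, we decrease $\delta$ until
\begin{equation}\label{c3}
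C_1\delta\le\kappa,\qquad\theta\delta\le\rho^4/2,\qquad V^i-W^i\le m\chi+\rho^4/2\ \text{ on }(t_0,t_1]\times\overline\cb .
\end{equation}
The last requirement can be met because $\overline\cb$ is compact and $\Delta(t_0,\cdot)\le m\chi(t_0,\cdot)$. Let $\cc=(t_0,t_1)\times\cb$.

\step3{Reduction to a scalar equation.}
Set $F(t,x,z)=f_i(t,x,a_0,z)+2L\Delta_0$. In $\cc$ we have $a_0\le W$ and $V\le a_0+2\Delta_0$. So, under either alternative in (ii), the vectors $a$ of (i) satisfy
\[
f_i(t,x,a,z)\le F(t,x,z)\ \text{ for }V,\qquad f_i(t,x,a,z)\ge F(t,x,z)-4L\Delta_0\ \text{ for }W.
\]
The second inequality and \eqref{c2} show that $W^i+\Psi-\theta\delta$ is a supersolution of \eqref{scal}.

The function $\ell(t)=y^i-3\kappa+C_1(t-t_0)$ is a classical subsolution of \eqref{scal}. At a point of $\cc$ where $V^i>\ell$, \eqref{mode} and \eqref{c1} give
\[
V^i>y^i-3\kappa\ge M_i[G]y+2\kappa\ge M_i[g_*]V,
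\]
so (i) applies there. Hence $\psi=V^i\vee\ell$ is a subsolution of \eqref{scal} in the whole of $\cc$.

\step4{Conclusion.}
We compare on the parabolic boundary, with envelopes taken from within $\cc$. By \eqref{c1} and \eqref{c3},
\[
\ell-\underline{W^i}\le(y^i-2\kappa)-(w^i-\kappa)=\Delta_0-\kappa\le m\chi\quad\text{on }\overline\cc .
\]
On $\{t_1\}\times\overline\cb$, this and \eqref{left} give $\overline\psi-\underline{W^i}\le m\chi\le\Psi-\theta\delta$. On $[t_0,t_1)\times\partial\cb$, using \eqref{c3} for $t>t_0$ and $\Delta\le m\chi$ for $t=t_0$, we get $\overline\psi-\underline{W^i}\le m\chi+\rho^4/2\le\Psi-\theta\delta$. By Lemma \ref{sc}(ii), $\overline\psi-\underline{W^i}\le\Psi-\theta\delta$ on $\overline\cc$. At $(t_0,x_0)$ this reads $\Delta_0\le\Delta_0-\theta\delta$, which is absurd.
\end{proof}

The solution will be a limit of problems in which switching is allowed at finitely many dates. These dates must be chosen according to $g$.

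\begin{LEM}\label{dates}
There is a countable set $S\subset[0,T]$, containing $0$ and $T$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\inf_{I\cap S}g_{ij}(\cdot,x)=\inf_Ig_{ij}(\cdot,x)$ for all $i,j,x$ and every open interval $I\subset[0,T]$;
\item $g_+(t,\cdot)\le g(t,\cdot)$ for every $t\notin S$.
\end{enumerate}
\end{LEM}

\begin{proof}
For $i,j\in\ci$, $c\in\mathbb Q$ and $x\in\mathbb Q^r$, let $E=\{t:g_{ij}(t,x)<c\}$. Put in $S$ a countable dense subset of $E$. Put in $S$ also the points $t\in E$ such that $(t,t+\delta)\cap E=\emptyset$ for some $\delta>0$; they are countably many, since these intervals are disjoint. Then (i) and (ii) hold for rational $x$, and for all $x$ by equicontinuity.
\end{proof}

We use the nonlinear Feynman--Kac formula for systems (see Pardoux \cite{Pa}). Let $s'\in(0,T]$, and let $\zeta:\R^r\to\R^q$ be continuous with polynomial growth. Under (A1) and (A2) there is a continuous $w\in\Pi$ on $[0,s']\times\R^r$, with $w(s',\cdot)=\zeta$, which has two properties. First, each $w^i$ is a viscosity solution of $-(\partial_t+\cl)w^i=f_i(t,x,w(t,x),\sD w^i)$. Second, $Y_s=w(s,X^{t,x}_s)$ satisfies $-dY^i_s=f_i(s,X^{t,x}_s,Y_s,Z^i_s)ds-Z^i_sdB_s$ on $[t,s']$ for some $Z^i\in\mathcal H^{2,d}$.

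Let $S_n$ be finite sets containing $0$ and $T$ and increasing to $S$. Define $u_n$ backwards in time from $u_n(T+,\cdot)=h$. At $s\in S_n$ put
\[
u_n(s,x)=P[g(s,x)]\,u_n(s+,x).
\]
If $s<s'$ are consecutive points of $S_n$, let $u_n$ be given on $(s,s']$ by the function $w$ above with $\zeta=u_n(s',\cdot)$. Thus $u_n$ is continuous in $x$ and left-continuous in time, and
\begin{equation}\label{unjump}
u_n(s+,x)\le u_n(s,x)\le P[g(s,x)]u_n(s+,x)\quad\text{on }Q .
\end{equation}

\begin{LEM}\label{bound}
There are $C$ and $p$ such that $\|u_n\|\le C\chi_p$ on $Q$ for all $n$.
\end{LEM}

\begin{proof}
Choose $C,p$ with $\|h\|\le C\chi_p(T,\cdot)$ and $|f_i(\cdot,\cdot,0,0)|\le C\chi_p$. Since $\|P[G]y\|\le\|y\|$, it suffices to propagate the bound from $s'$ to $(s,s']$ for consecutive points $s<s'$ of $S_n$. Take $p'$ such that $u_n/\chi_{p'}\to0$ as $|x|\to\infty$. For $\varepsilon>0$, the function $\Xi=C\chi_p+\varepsilon\chi_{p'}/(t-s)$ also satisfies \eqref{chi}. If $m=\sup_{(s,s']\times\R^r}\|u_n\|/\Xi>1$, the supremum is attained at a point with $s<t<s'$. There $m\Xi$ touches some $\pm u_n^i$ from above, and the viscosity inequality gives $(4L+1)m\Xi\le C\chi_p+Lm\Xi$. This is impossible, so $\|u_n\|\le\Xi$. Let $\varepsilon\downarrow0$.
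\end{proof}

We can now prove the main theorem of the paper.

\begin{THM}\label{main}
Let Assumption A hold.
\begin{enumerate}[label=(\roman*)]
\item System \eqref{sys} has exactly one chronological solution $u$ in $\Pi$.
\item Each $u(t,\cdot)$ is continuous, and the one-sided limits $u(t\pm,\cdot)$ exist locally uniformly. Moreover $u(t+,x)\in D[g_+(t,x)]$ for $t<T$, and
\begin{equation}\label{jumps}
u(t,x)=P[g(t,x)]\,u(t+,x)\quad(t\le T),\qquad u(t-,x)=P[g_-(t,x)]\,u(t,x)\quad(t>0).
\end{equation}
\item $u_n\to u$ pointwise on $Q$, and for every $R$,
\[
e_n(R):=\sup\big\{(u^j_n-u^j)(t,x)\vee0:\ j\in\ci,\ t\in[0,T],\ |x|\le R\big\}\longrightarrow0 .
\]
\item If (M) holds, then $v\le v'$ on $Q$ for every chronological subsolution $v\in\Pi$ and every chronological supersolution $v'\in\Pi$.
\end{enumerate}
\end{THM}

\begin{proof}
We begin with uniqueness; Steps 2 to 5 construct the solution.

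\step1{Comparison and uniqueness.}
In case (iv), Proposition \ref{comp} applies to $V=v^*$ and $W=v'_*$ and gives $v^+\le v'_+$. Hence
\begin{equation}\label{chain}
v\le P^0P^+v^+\le P^0P^+v'_+=P^0v'_+\le v'.
\end{equation}
Now drop (M), let $v,v'\in\Pi$ be two solutions, and take $V=v^*\vee v'^*$ and $W=v_*\wedge v'_*$. Suppose $V^i-\phi$ has a local maximum at a point where $V^i>M_i[g_*]V$ and, say, $V^i=v^{i*}$. Then Definition \ref{chrono}(1a) applies to $v$ at that point and provides $a\in[v_*,v^*]\subset[W,V]$. The argument for $W$ is the same. Hypothesis (iii) of Proposition \ref{comp} holds because $\Gamma$ is monotone and $D[g_+]$ is stable under $\wedge$. So $v^+\le V^+\le W_+\le v'_+$, and \eqref{chain} gives $v\le v'$. By symmetry $v=v'$.

\step2{Differential inequalities for the relaxed limits.}
From now on, $V(t,x)$ and $W(t,x)$ denote the upper and lower limits of $u_n(s,x')$ as $n\to\infty$ and $(s,x')\to(t,x)\in\Qo$. They are usc and lsc respectively, and belong to $\Pi$ by Lemma \ref{bound}. On $\Qo$ the function $u_n$ is usc, the function $\tilde u_n(s,x')=u_n(s+,x')$ is lsc, and both sequences have the same relaxed limits.

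Let $V^i-\phi$ have a local maximum, which we may take strict, at a point $(t,x)$ where $V^i>M_i[g_*]V$. By the basic property of relaxed limits \cite[Section 6]{CIL}, along a subsequence $u^i_n-\phi$ has local maxima at points $(t_n,x_n)\to(t,x)$ with $u_n^i(t_n,x_n)\to V^i(t,x)$. For large $n$ we then have $u^i_n>M_i[g]u_n$ at $(t_n,x_n)$. Hence $u_n^i=\tilde u_n^i$ at this point: this is trivial if $t_n\notin S_n$, and follows from \eqref{fix} otherwise. As $\tilde u_n\le u_n$, the point is also a local maximum of $\tilde u^i_n-\phi$. Lemma \ref{sc}(i), on a short cylinder starting at $t_n$, gives
\[
H_i[\phi](t_n,x_n,\tilde u_n(t_n,x_n))\le0 .
\]
A cluster point $a$ of $\tilde u_n(t_n,x_n)$ lies in $[W(t,x),V(t,x)]$ and satisfies $H_i[\phi](t,x,a)\le0$. For $W$ we use local minima of $\tilde u^i_n-\phi$, to which Lemma \ref{sc}(i) applies directly. Thus hypotheses (i) and (ii) of Proposition \ref{comp} hold, with $a\in[W,V]$.

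\step3{Upper bounds near a given time.}
Fix $(t,x)\in Q$. We claim that, if $n_k\to\infty$ and $(s_k,x_k)\to(t,x)$, then
\begin{equation}\label{three}
\limsup_ku_{n_k}(s_k,x_k)\le
\begin{cases}
P^+V^+(t,x)&\text{if all }s_k>t,\\
P^0P^+V^+(t,x)&\text{if all }s_k=t,\\
\Gamma V^+(t,x)&\text{if all }s_k<t.
\end{cases}
\end{equation}
Below, statements about $s<t$ are void if $t=0$, and those about $s>t$ are void if $t=T$.

Fix $\varepsilon>0$. Choose $\cb=\cb_\rho(x)$ and $\delta>0$, and set $\bar t=t+\delta<T$ if $t<T$ and $\bar t=T$ otherwise, in such a way that:
\begin{enumerate}[(a)]
\item $|g_{ij}(s,x')-g_{ij}(s,x)|\le\varepsilon$ for all $i,j,s$ and all $x'\in\overline\cb$;
\item $g(s,x)\ge g_+(t,x)-\varepsilon$ for $t<s\le\bar t$, and $g(s,x)\ge g_-(t,x)-\varepsilon$ for $t-\delta<s<t$;
\item $W_+(t,x)-\varepsilon\le u_n(\bar t+,\cdot)\le V^+(t,x)+\varepsilon$ on $\overline\cb$ for all large $n$.
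\end{enumerate}
If $t=T$, (c) comes from the continuity of $h$. If $t<T$, it follows by compactness once $W_+(t,x)-\varepsilon/2\le W\le V\le V^+(t,x)+\varepsilon/2$ on $(t,\bar t]\times\overline\cb$. These conditions persist when $\delta$ is decreased.

Let $K$ bound $\|h\|$, $\|u_n\|$ and $|f_i(\cdot,\cdot,u_n,0)|$ on $[0,T]\times\overline\cb$ for all $n,i$, and let $\beta$ be as in \eqref{beta}. Decreasing $\delta$, we get $\beta(t,x)\le\varepsilon$. Between points of $S_n$, both $u_n^i$ and $-u_n^i$ are subsolutions of \eqref{scal} with $F=K+L|z|$, so Lemma \ref{sc}(iii) applies to them.

Let $G^\pm=(g_\pm(t,x)-2\varepsilon)\vee0$ and $G^0=(g(t,x)-2\varepsilon)\vee0$, and put
\[
c^+=P[G^+](V^+(t,x)+\varepsilon),\qquad c^0=P[G^0]c^+,\qquad c^-=P[G^-]c^0,
\]
where $P[G^+]$ is omitted if $t=T$. Take $n$ large and go backwards from $\bar t$, starting from (c). By Lemma \ref{sc}(iii), the bound $u_n\le c^++\beta$ on $\overline\cb$ propagates across each interval free of $S_n$. It also passes from $s+$ to $s$ for $s\in(t,\bar t]$, since by \eqref{unjump}, (a) and (b),
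\[
u_n(s,x')\le P[G^+]\big(c^++\beta(s,x')\big)=c^++\beta(s,x').
\]
So it holds on $(t,\bar t]\times\overline\cb$ and at time $t+$. Next, \eqref{unjump} gives $u_n\le c^0+\beta$ on $\{t\}\times\overline\cb$. As $c^0\le c^-=P[G^-]c^-$, the same induction gives $u_n\le c^-+\beta$ on $(t-\delta,t)\times\overline\cb$. Letting $k\to\infty$ and then $\varepsilon\downarrow0$ proves \eqref{three}. In particular,
\begin{equation}\label{Vjump}
V^-\le\Gamma V^+\ \text{ on }(0,T]\times\R^r,\qquad V\le\Gamma V^+\ \text{ on }\Qo .
\end{equation}

\step4{Lower bounds near a given time.}
Keep the notation of Step 3. Let $i_0,\dots,i_N$ be a path, and let $s_1\le\dots\le s_N\le\bar t$ be points of $S$; put $s_1=\bar t$ if $N=0$. Then, for large $n$,
\begin{equation}\label{path}
u_n^{i_0}\ge W_+^{i_N}(t,x)-\sum_{k=1}^Ng_{i_{k-1}i_k}(s_k,x)-(N+1)\varepsilon-\beta\quad\text{on }[0,s_1]\times\overline\cb .
\end{equation}
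Indeed, by \eqref{unjump} and Lemma \ref{sc}(iii) for $-u_n^j$, a bound $u^j_n\ge c-\beta$ with $c\le K$ propagates from $\{s\}\times\overline\cb$ to $[0,s]\times\overline\cb$. Start from (c) with $j=i_N$. At each $s_k$, which lies in $S_n$ for large $n$, use (a) and $u_n^{i_{k-1}}\ge u_n^{i_k}-g_{i_{k-1}i_k}$.

We apply \eqref{path} in four ways. Each time $N\le2q$, and we let $\varepsilon\downarrow0$ at the end.
\begin{itemize}[leftmargin=*]
\item With $N=0$ we get $W\ge W_+$ on $\Qo$.
\item Let $t<T$ and take a path realizing $(P^+W_+)^i(t,x)$. By Lemma \ref{dates}(i) we can choose successively $s_N>\dots>s_1>t$ in $S$ with $g_{i_{k-1}i_k}(s_k,x)\le(g_+)_{i_{k-1}i_k}(t,x)+\varepsilon$. This yields $W_+\ge P^+W_+$, that is, $W_+=P^+W_+$.
\item If $t\in S$, take a path realizing $(P^0W_+)^i(t,x)$ and give all its steps the date $t$. If $t\notin S$, then $W_+(t,x)\in D[g_+(t,x)]\subset D[g(t,x)]$ by Lemma \ref{dates}(ii), so the empty path realizes this value. In both cases $\liminf_nu_n(t,x)\ge P^0W_+(t,x)$.
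\item Let $0<s<t$. Take a path from $i$ to some $j$ which realizes $(P^-y)^i$ for $y=P^0W_+(t,x)$. By Lemma \ref{dates}(i), give its steps increasing dates in $S\cap(s,t)$ at which the cost of each step exceeds its cost for $g_-(t,x)$ by at most $\varepsilon$. Continue with the path of the previous item that starts from $j$. We obtain $W^i\ge(P^-P^0W_+)^i(t,x)-4q\varepsilon-\beta$ on $\{s\}\times\cb$. As $s$ is arbitrary, $W_-\ge\Gamma W_+$ at $(t,x)$.
\end{itemize}

\step5{Conclusion.}
All the hypotheses of Proposition \ref{comp} now hold, so $V^+\le W_+$. Since $W\le V$, we have $V^+=W_+=:U$, and $U=P^+U$. Define $u=P^0U$. By \eqref{three} and Step 4, $u_n\to u$ pointwise. Hence $u\in\Pi$ and $W\le u\le V$ on $\Qo$. It follows that $u^+=u_+=U$ and
\[
u^-\le V^-\le\Gamma U\le W_-\le u_- .
\]
This proves (ii), as well as conditions (1b) and (2b) of Definition \ref{chrono}. On $\Qo$, by \eqref{Vjump} and Step 4,
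\[
V\le\Gamma U=u^-\le u^*\le V,\qquad W\ge U=u_+\ge u_*\ge W .
\]
Thus $V=u^*$ and $W=u_*$, and Step 2 gives (1a) and (2a). This proves (i).

If $e_n(R)$ did not tend to $0$, there would be an index $j$, integers $n_k\to\infty$ and points $(s_k,x_k)\to(t,x)$, of one of the three types in \eqref{three}, with $\inf_k(u^j_{n_k}-u^j)(s_k,x_k)>0$. But by (ii), $u(s_k,x_k)$ converges to the corresponding right-hand side of \eqref{three}. This contradiction proves (iii).
\end{proof}

\begin{REM}
If $g$ is continuous and $h\in D[g(T,\cdot)]$, then \eqref{jumps} shows that $u$ is continuous. In view of Remark \ref{cont}, Theorem \ref{main} then gives back the existence and uniqueness of the continuous viscosity solution proved in \cite{HM,HMN}.
\end{REM}

\section{Reflected backward systems and the switching problem}\label{s4}

In this section $g$ is Borel measurable. Fix $(t,x)\in Q$, write $X=X^{t,x}$, and set
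\[
Y_s=u(s,X_s),\qquad O^i_s=M_i[g(s,X_s)]Y_s\ \ (t\le s<T),\qquad O^i_T=Y^i_T .
\]
For stopping times $\theta\le\tau$ with values in $[t,T]$ and $\xi\in L^2(\mathcal F_\tau)$, let $\ce^i_{\theta,\tau}[\xi]$ be the value at $\theta$ of the scalar BSDE with terminal time $\tau$, terminal value $\xi$ and generator $z\mapsto f_i(s,X_s,Y_s,z)$.

A \emph{strategy} starting from mode $i$ is a sequence $\alpha=(\tau_k,\xi_k)_{k\ge0}$ of non-decreasing stopping times in $[t,T]$ and $\mathcal F_{\tau_k}$-measurable modes, with $(\tau_0,\xi_0)=(t,i)$. We require that, almost surely, $\tau_k=T$ and $\xi_k$ keeps a fixed value $\xi_\infty$ for all large $k$. When $f$ does not depend on $(y,z)$, the payoff of $\alpha$ is
\[
J(\alpha)=\E\Big[\sum_{k\ge0}\int_{\tau_k}^{\tau_{k+1}}f_{\xi_k}(s,X_s)ds-\sum_{k\ge1}g_{\xi_{k-1}\xi_k}(\tau_k,X_{\tau_k})+h_{\xi_\infty}(X_T)\Big]\in[-\infty,\infty).
\]
We shall also consider the following condition.
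\begin{enumerate}
\item[(A5)] The map $t\mapsto g(t,\cdot)$ is c\`adl\`ag for locally uniform convergence, and $h(x)\in D[g(T,x)]$ for all $x$.
\end{enumerate}

\begin{THM}\label{prob}
Let Assumption A hold, with $g$ Borel.
\begin{enumerate}[label=(\roman*)]
\item For every $i$ and every stopping time $\theta$ in $[t,T]$, we have $Y^i_\theta=\esssup_{\tau\ge\theta}\ce^i_{\theta,\tau}[O^i_\tau]$.
\item If $f$ does not depend on $(y,z)$, then $u^i(t,x)=\sup_\alpha J(\alpha)$, over the strategies starting from $i$.
\item If (A5) holds, then $u$ is c\`adl\`ag in time and $Y^i\in\mathscr S^2$. Moreover there are $Z^i\in\mathcal H^{2,d}$ and non-decreasing predictable $K^i\in\mathscr S^2$, with $K^i_t=0$, such that
\begin{equation}\label{rbsde}
\begin{cases}
-dY^i_s=f_i(s,X_s,Y_s,Z^i_s)ds+dK^i_s-Z^i_sdB_s,\qquad Y^i_T=h_i(X_T),\\[2pt]
Y^i\ge O^i,\qquad\int_{(t,T]}(Y^i_{s-}-O^i_{s-})\,dK^i_s=0 .
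\end{cases}
\end{equation}
\end{enumerate}
\end{THM}

\begin{proof}
(i) Let $Y^n_s=u_n(s,X_s)$, and define $\ce^{n,i}$ like $\ce^i$ with $Y^n$ in place of $Y$. By Lemma \ref{bound}, all these processes are dominated by one square integrable variable. We use the comparison theorem and the $L^2$ estimate for Lipschitz BSDEs \cite{EPQ}. The latter gives, with $C$ independent of $n,\theta,\tau$,
\begin{equation}\label{stab}
\E\big|\ce^{n,i}_{\theta,\tau}[\xi]-\ce^i_{\theta,\tau}[\xi']\big|^2\le C\,\E\Big[|\xi-\xi'|^2+\int_t^T\|Y^n_s-Y_s\|^2ds\Big].
\end{equation}
The process $Y^{n,i}$ solves the BSDE defining $\ce^{n,i}$ between the dates of $S_n$, and $Y^{n,i}_s\ge Y^{n,i}_{s+}$ at these dates. Therefore $Y^{n,i}_\theta\ge\ce^{n,i}_{\theta,\tau}[Y^{n,i}_\tau]$. By Theorem \ref{main}(iii), \eqref{stab} and $u\in D[g]$,
\begin{equation}\label{super}
Y^i_\theta\ge\ce^i_{\theta,\tau}[Y^i_\tau]\ge\ce^i_{\theta,\tau}[O^i_\tau].
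\end{equation}
Conversely, let $\tau_n$ be the first $s\in S_n\cap[\theta,T)$ with $Y^{n,i}_s>Y^{n,i}_{s+}$, and $\tau_n=T$ if there is none. The variables $\zeta_n=e_n(\sup_s|X_s|)$ tend to $0$ in $L^2$. By \eqref{fix} and $Y^n_T=Y_T$, we have $Y^{n,i}_{\tau_n}\le O^i_{\tau_n}+\zeta_n$. Hence
\[
Y^{n,i}_\theta=\ce^{n,i}_{\theta,\tau_n}[Y^{n,i}_{\tau_n}]\le\ce^{n,i}_{\theta,\tau_n}[O^i_{\tau_n}+\zeta_n].
\]
By \eqref{stab}, the right-hand side differs from $\ce^i_{\theta,\tau_n}[O^i_{\tau_n}]$ by a term which tends to $0$ in $L^2$. This proves (i).

(ii) For a strategy $\alpha$, iterating the first inequality in \eqref{super} and using $u\in D[g]$ gives
\[
u^i(t,x)\ge\E\Big[\sum_{k<N}\int_{\tau_k}^{\tau_{k+1}}f_{\xi_k}(s,X_s)ds-\sum_{k=1}^Ng_{\xi_{k-1}\xi_k}(\tau_k,X_{\tau_k})+Y^{\xi_N}_{\tau_N}\Big].
\]
Let $N\to\infty$, by monotone convergence for the costs and dominated convergence for the other terms. Since $Y_T\ge h(X_T)$, we get $u^i(t,x)\ge J(\alpha)$. Next consider the strategy which, at each date $s\in S_n\cap[t,T]$, follows a path realizing the current component of $P[g(s,X_s)]u_n(s+,X_s)$. By backward induction its payoff is $u^i_n(t,x)$, and this tends to $u^i(t,x)$.

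(iii) Now $g_+=g$ for $t<T$, so Theorem \ref{main}(ii) gives $u(t,\cdot)=u(t+,\cdot)$ and $u(T,\cdot)=h$. Hence $Y^i$ and $O^i$ belong to $\mathscr S^2$. A scalar RBSDE with Lipschitz generator, obstacle $O^i\in\mathscr S^2$ and terminal value $O^i_T$ has a unique solution, whose first component is the essential supremum in (i); see Quenez and Sulem \cite[Theorems 3.3 and 4.1]{QS}, and also Hamad\`ene \cite{Ha}. For the generator $f_i(s,X_s,Y_s,z)$ this component is therefore $Y^i$, which is \eqref{rbsde}.
\end{proof}

\section{The c\`adl\`ag framework}\label{s5}

We now determine how much the weak formulation of \cite{HJO} says about the solution.

\begin{assH}
Assumption A, (A5) and (M) hold, and $g_{ij}\ge\gamma$ for $i\ne j$, with a constant $\gamma>0$.
\end{assH}

\begin{REM}
This covers the setting of \cite[Section 4]{HJO}, where (M) is assumed from Remark 4.1 on. We read the hypothesis that $g$ is c\`adl\`ag in $t$ and continuous in $x$ in the joint sense of (A5). Separate regularity would not make $g(s,X_s)$ a c\`adl\`ag process, as is needed there. We also read the jump condition in \cite[(3.1)]{HJO} with the left limit of the obstacle, as in \cite{Ha}. That system is then \eqref{rbsde}, and its solution is unique by \cite[Proposition 3.3]{HJO}. So $u$ is the function studied in \cite{HJO}. None of our proofs relies on this identification.
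\end{REM}

\begin{DEF}[{\cite[Definition 4.3]{HJO}}]
Let $v:Q\to\R^q$ be locally bounded. It is a \emph{weak subsolution} if, for each $i$,
\begin{equation}\label{wsub}
\min\Big\{v^{i*}-\max_{j\ne i}(v^{j*}-g_{ij})^*\,;\ H_i[\phi](t,x,v^*)\Big\}\le0
\end{equation}
at every maximum point $(t,x)\in[0,T)\times\R^r$ of $v^{i*}-\phi$, and if \eqref{wsub} holds at $t=T$ with $v^{i*}-h_i$ in place of $H_i$. It is a \emph{weak supersolution} if, for each $i$,
\begin{equation}\label{wsup}
\min\Big\{v^i_*-\big(\max_{j\ne i}(v^j_*-g_{ij})\big)_*\,;\ H_i[\phi](t,x,v_*)\Big\}\ge0
\end{equation}
at every minimum point $(t,x)\in[0,T)\times\R^r$ of $v^i_*-\phi$, and if \eqref{wsup} holds at $t=T$ with $v^i_*-h_i$ in place of $H_i$. A \emph{weak solution} has both properties.
\end{DEF}

As usual, local and global extrema lead to the same notion. The definition involves only the envelopes of $v$. We therefore say that \emph{weak uniqueness holds} if every weak solution $v\in\Pi$ satisfies $v^*=u^*$ and $v_*=u_*$ on $\Qo$.

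\begin{LEM}\label{nojump}
Let $\psi$ be usc and bounded near $(t,x)\in\Qo$, and let $c\in[-\infty,\infty)$. Suppose that, for some $K>0$, $\psi$ satisfies the subsolution inequality for \eqref{scal} with $F=K+L|z|$ at all points near $(t,x)$ where $\psi>c$. Then $\psi(t,x)\le c\vee\psi^+(t,x)$.
\end{LEM}

\begin{proof}
Suppose $c\vee\psi^+(t,x)<c'<\psi(t,x)$, and enlarge $K$ so that $|\psi|\le K$ near $(t,x)$. For a small $\rho$ and all small $\delta$, the function $\psi\vee c'$ is a subsolution in $(t-\delta,t+\delta)\times\cb_\rho(x)$, and it equals $c'$ there after time $t$. Lemma \ref{sc}(iii) with $\bar t=t+\delta$ gives $\psi(t,x)\le c'+C_0\delta$. This is false for small $\delta$.
\end{proof}

Define new costs by
\[
\bar g(t,x)=g(t-,x)\wedge g(t,x)\quad(0<t<T),\qquad \bar g(t,x)=g(t,x)\quad(t=0,T).
\]
They are in general not c\`adl\`ag, but they satisfy (A4). We have $\bar g_\pm=g_\pm$, and $\bar g_*=g_*=\bar g$ on $\Qo$. Let $\bar u$ be the chronological solution for the costs $\bar g$, and let $\bar\Gamma$ be the corresponding jump map. By Lemma \ref{alg}(ii),
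\begin{equation}\label{gammas}
\Gamma=P[g_-]P[g]\ \text{ and }\ \bar\Gamma=P[\bar g]\ \text{ on }\Qo,\qquad\Gamma h=\bar\Gamma h=P[g_-]h\ \text{ at }t=T .
\end{equation}
Thus on $\Qo$ we have $u=u_*=u(\cdot+,\cdot)$ and $\bar u=\bar u^*=\bar u(\cdot-,\cdot)$. Finally, let
\[
A^-(t,x)=\widehat{g(t-,x)},\qquad A^+(t,x)=\widehat{g(t,x)}
\]
be the matrices of least path costs before and after time $t$.

\begin{THM}\label{weak}
Let Assumption H hold.
\begin{enumerate}[label=(\roman*)]
\item Both $u$ and $\bar u$ are weak solutions. On $\Qo$, every weak supersolution $v\in\Pi$ satisfies $v_*\ge u$, and every weak subsolution $v\in\Pi$ satisfies $v^*\le\bar u$.
\item Weak uniqueness holds if and only if
\begin{equation}\label{crit}
u(t-,x)\in D[g(t,x)]\quad\text{for all }(t,x)\in\Qo .
\end{equation}
If it fails, $u$ and $\bar u$ differ on a non-empty open set.
\item Fix $b$, $\sigma$ and $g$. Weak uniqueness holds for all $f,h$ satisfying Assumption H if and only if
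\begin{equation}\label{minplus}
\min_{j\in\ci}\big(A^-_{ij}+A^+_{jk}\big)\le\min_{j\in\ci}\big(A^+_{ij}+A^-_{jk}\big)\quad\text{on }\Qo,\text{ for all }i,k\in\ci .
\end{equation}
If \eqref{minplus} fails, weak uniqueness already fails for $h=0$ and a constant $f$.
\item Condition \eqref{minplus} holds if $q=2$. It also holds if, at each point of $\Qo$, either $g(t-,x)\le g(t,x)$ or $g(t-,x)\ge g(t,x)$.
\end{enumerate}
\end{THM}

\begin{proof}
Steps 1 to 3 prove (i).

\step1{$u$ and $\bar u$ are weak solutions.}
Let $v$ be either of them. On $\Qo$ we have $v^*=v(\cdot-,\cdot)$ and $v_*=v(\cdot+,\cdot)\in D[g]$. Looking at the point itself and at the limit from the left, we find
\[
(v^{j*}-g_{ij})^*(t,x)\ge v^j(t-,x)-\big(g_{ij}(t,x)\wedge g_{ij}(t-,x)\big)=\big(v^{j*}-(g_{ij})_*\big)(t,x).
\]
So \eqref{wsub} and \eqref{wsup} follow on $\Qo$ from Definition \ref{chrono} and (M).

At $t=T$, both envelopes of $v$ equal $P[g_-]h$, and both obstacle terms equal $M_i[g_-](P[g_-]h)$. The terminal conditions are then given by \eqref{fix}.

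At a point $(0,x)$, the functions $v$ and $g$ are continuous and $v(0,x)\in D[g(0,x)]$. Let $\varepsilon>0$. In a small cylinder $(0,\delta)\times\cb_\delta(x)$, the function $v^i_*$ is a supersolution of \eqref{scal} with $F=f_i(\cdot,\cdot,v(0,x),\cdot)-\varepsilon$. If $v^i>M_i[g]v$ at $(0,x)$, then $v^{i*}$ is likewise a subsolution with $F=f_i(\cdot,\cdot,v(0,x),\cdot)+\varepsilon$. Apply Lemma \ref{sc}(i) and let $\varepsilon\downarrow0$ to obtain \eqref{wsub} and \eqref{wsup} at $t=0$.

\step2{Weak supersolutions lie above $u$.}
Let $v\in\Pi$ be a weak supersolution and $W=v_*$. The inequality $W^i\ge(\max_{j\ne i}(W^j-g_{ij}))_*$ holds wherever $W^i$ can be touched from below. Any $(t,x)\in\Qo$ is a limit of such points along which $W^i$ tends to $W^i(t,x)$: minimize $W^i+n|\cdot-(t,x)|^2$ locally. The right-hand side is lsc, so the inequality holds on all of $\Qo$. In particular $W^i\ge W^j-g_{ij}^*$. Taking lower limits from the right and from the left gives
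\[
W_+\in D[g]\ \text{ on }Q,\qquad W_-\in D[g_-]\ \text{ on }(0,T]\times\R^r,
\]
where at $t=T$ the first relation is part of (A5).

Lemma \ref{nojump} for $-W^i$ gives $W_-\ge W\ge W_+$ on $\Qo$, and the terminal condition gives $W_-\ge h$ at $t=T$. By Lemma \ref{alg}(i), $W_-\ge P[g_-]W_+=\Gamma W_+$. Proposition \ref{comp} applied to $u^*$ and $W$ yields $u=u^+\le W_+\le W$ on $\Qo$.

\step3{Weak subsolutions lie below $\bar u$.}
Let $v\in\Pi$ be a weak subsolution and $V=v^*$. Since $(V^j-g_{ij})^*\le V^j-\bar g_{ij}$ on $\Qo$, the differential inequality holds wherever $V^i>M_i[\bar g]V$.

Fix $(t,x)\in\Qo$ and $c>M_i[\bar g(t,x)]V(t,x)$. The function $M_i[\bar g]V$ is usc, so it stays below $c$ near $(t,x)$, and Lemma \ref{nojump} gives $V^i(t,x)\le c\vee V^{i,+}(t,x)$. Therefore $V^i\le V^{i,+}\vee M_i[\bar g]V$ for all $i$. By Lemma \ref{alg}(iii),
\[
V^-\le V\le P[\bar g]V^+=\bar\Gamma V^+\quad\text{on }\Qo .
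\]
At $t=T$ the terminal condition reads $V^{i,-}\le h_i\vee M_i[g_-]V^-$, and the same lemma gives $V^-\le\bar\Gamma h$. Proposition \ref{comp} for the costs $\bar g$, applied to $V$ and $\bar u_*$, yields $V^+\le\bar u_+$. Hence $V\le P[\bar g]\bar u_+=\bar u$ on $\Qo$.

\step4{Proof of (ii).}
Assume \eqref{crit}. On $\Qo$ we have $u\le u(\cdot-,\cdot)\in D[g]\cap D[g_-]=D[\bar g]$, so $u_-\ge P[\bar g]u=\bar\Gamma u_+$. By \eqref{gammas}, $u_-=\bar\Gamma u_+$ at $t=T$. Proposition \ref{comp} for the costs $\bar g$, applied to $\bar u^*$ and $u_*$, gives $\bar u^+\le u$. Hence $\bar u\le P[\bar g]u\le u^*$ on $\Qo$. By (i), every weak solution $v\in\Pi$ satisfies $u\le v\le u^*$ there. So $v^*=u^*$ and $u\le v_*\le(u^*)^+=u$.

Conversely, let \eqref{crit} fail at $(t,x)$. Since $\bar u(t-,x)\in D[\bar g(t,x)]\subset D[g(t,x)]$, we have $\bar u(t-,x)\ne u(t-,x)$. So the weak solutions $u$ and $\bar u$, and their envelopes, differ on $(t-\delta,t)\times\cb_\delta(x)$ for small $\delta$.

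\step5{Proof of (iii).}
For cost matrices $G$ and $G'$,
\begin{equation}\label{prod}
(P[G]P[G']y)^i=\max_k\Big(y^k-\min_j\big(\widehat G_{ij}+\widehat{G'}_{jk}\big)\Big).
\end{equation}
Thus \eqref{minplus} implies $P[g]P[g_-]\le P[g_-]P[g]$. Since $P[g]u=u$, \eqref{jumps} then gives $P[g]u(t-,x)\le u(t-,x)$, which is \eqref{crit}.

Now suppose that \eqref{minplus} fails at $(t,x)$ for the pair $(i,k)$. All matrices are evaluated at this point. Define $y_0\in\R^q$ by $y_0^j=-A^+_{jk}$. As $y_0^k=0$, \eqref{prod} gives
\begin{equation}\label{bad}
(P[g]P[g_-]y_0)^i\ge-\min_j(A^+_{ij}+A^-_{jk})>-\min_j(A^-_{ij}+A^+_{jk})=(P[g_-]y_0)^i .
\end{equation}
By continuity, $P[g_-]y\notin D[g]$ for all $y$ near $y_0$.

Let $u_\Lambda$ be the solution for $h=0$, $f_k=0$ and $f_j=-\Lambda$ for $j\ne k$, where $\Lambda>0$. By (ii) and \eqref{jumps}, it is enough to show that $u_\Lambda(t,x)\to y_0$ as $\Lambda\to\infty$. Theorem \ref{prob}(ii) gives $u^k_\Lambda=0$, and so $u_\Lambda(t,x)\ge y_0$ because $u_\Lambda\in D[g]$.

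For the upper bound, fix $\varepsilon\in(0,1)$ and let $G=(g(t,x)-\varepsilon)\vee0$. By (A5) there is $\delta\in(0,T-t)$ such that, with probability at least $1-\varepsilon$, we have $g(s,X^{t,x}_s)\ge G$ for all $s\in[t,t+\delta]$. On this event, a strategy starting from $j$ either reaches mode $k$ by time $t+\delta$ and pays at least $\widehat G_{jk}$, or it loses at least $\Lambda\delta$ in running payoff. Every contribution to the payoff is non-positive, so
\[
u^j_\Lambda(t,x)\le-(1-\varepsilon)\min(\widehat G_{jk},\Lambda\delta).
\]
Let $\Lambda\to\infty$ and then $\varepsilon\downarrow0$.

\step6{Proof of (iv).}
If $q=2$, both sides of \eqref{minplus} equal $A^-_{ik}\wedge A^+_{ik}$. If $g(t-,x)\le g(t,x)$, then $A^-\le A^+$. Both sides then equal $A^-_{ik}$, by the triangle inequality for $A^-$ and because the diagonals vanish. The opposite case is symmetric.
\end{proof}

We end with an example in which there is a continuum of weak solutions.

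\begin{EX}
Let $q\ge3$, $T=2$ and $f=0$, and let $b,\sigma$ be any coefficients satisfying (A1). Let all off-diagonal costs equal $3$, except that
\[
g_{23}=1\ \text{ on }[0,1),\qquad g_{12}=1\ \text{ on }[1,2].
\]
Take $h=(0,0,3,0,\dots,0)$. Assumption H holds, and the costs even satisfy the strict triangle inequality. For $\theta\in[0,1]$ put
\[
v_\theta(t,x)=(\theta,2,3,0,\dots,0)\ \text{ for }t<1,\qquad v_\theta(t,x)=h\ \text{ for }t\ge1 .
\]
Each $v_\theta$ is lsc, takes its values in $D[g]$, does not depend on $x$, and is constant on a right neighborhood of every time. So it is a weak supersolution. The subsolution property is clear except at $t=1$ for $i=1,2$. There
\[
v_\theta^{1*}=\theta\le1=v_\theta^{2*}-g_{12}(1),\qquad v_\theta^{2*}=2=v_\theta^3-g_{23}(1-),
\]
so the first term in \eqref{wsub} is non-positive. Hence every $v_\theta$ is a bounded weak solution. The value function is $u=v_0$, while $\bar u=v_1$ for $t\ne1$. The latter corresponds to switching from $1$ to $2$ at time $1$, and then from $2$ to $3$ at the price which was in force before time $1$.
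\end{EX}

\begin{thebibliography}{99}\small

\bibitem{BBC} G. Barles, A. Briani and E. Chasseigne, A Bellman approach for regional optimal control problems in $\R^N$, \emph{SIAM J. Control Optim.} 52 (2014).

\bibitem{BP} G. Barles and B. Perthame, Discontinuous solutions of deterministic optimal stopping time problems, \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 21 (1987).

\bibitem{Bo} B. Bouchard, A stochastic target formulation for optimal switching problems in finite horizon, \emph{Stochastics} 81 (2009).

\bibitem{CL} R. Carmona and M. Ludkovski, Pricing asset scheduling flexibility using optimal switching, \emph{Appl. Math. Finance} 15 (2008).

\bibitem{CEK} J.-F. Chassagneux, R. Elie and I. Kharroubi, Discrete-time approximation of multidimensional BSDEs with oblique reflections, \emph{Ann. Appl. Probab.} 22 (2012).

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992).

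\bibitem{DHP} B. Djehiche, S. Hamad\`ene and A. Popier, A finite horizon optimal multiple switching problem, \emph{SIAM J. Control Optim.} 48 (2009).

\bibitem{EH} B. El Asri and S. Hamad\`ene, The finite horizon optimal multi-modes switching problem: the viscosity solution approach, \emph{Appl. Math. Optim.} 60 (2009).

\bibitem{EK} N. El Karoui, Les aspects probabilistes du contr\^ole stochastique, in \emph{Lecture Notes in Math.} 876, Springer, 1981.

\bibitem{EPQ} N. El Karoui, S. Peng and M.-C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997).

\bibitem{Ha} S. Hamad\`ene, Reflected BSDE's with discontinuous barrier and application, \emph{Stoch. Stoch. Rep.} 74 (2002).

\bibitem{HJO} S. Hamad\`ene, H. Jasso-Fuentes and Y. A. Osorio-Agudelo, On a switching control problem with c\`adl\`ag costs, arXiv:1907.03401 (2019).

\bibitem{HMN} S. Hamad\`ene, M. Mnif and S. Neffati, Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem without monotonicity condition, arXiv:1802.04747 (2018).

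\bibitem{HM} S. Hamad\`ene and M.-A. Morlais, Viscosity solutions of systems of PDEs with interconnected obstacles and switching problem, \emph{Appl. Math. Optim.} 67 (2013).

\bibitem{HT} Y. Hu and S. Tang, Multi-dimensional BSDE with oblique reflection and optimal switching, \emph{Probab. Theory Related Fields} 147 (2010).

\bibitem{IK} H. Ishii and S. Koike, Viscosity solutions of a system of nonlinear second-order elliptic PDEs arising in switching games, \emph{Funkcial. Ekvac.} 34 (1991).

\bibitem{Kl} T. Klimsiak, Obstacle problem for evolution equations involving measure data and operator corresponding to semi-Dirichlet form, arXiv:1612.07274 (2016).

\bibitem{Ma} R. Martyr, Finite-horizon optimal multiple switching with signed switching costs, arXiv:1411.3971 (2014).

\bibitem{Pa} \'E. Pardoux, Backward stochastic differential equations and viscosity solutions of systems of semilinear parabolic and elliptic PDEs of second order, in \emph{Stochastic Analysis and Related Topics VI (Geilo, 1996)}, Birkh\"auser, 1998.

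\bibitem{QS} M.-C. Quenez and A. Sulem, Reflected BSDEs and robust optimal stopping for dynamic risk measures with jumps, \emph{Stochastic Process. Appl.} 124 (2014). Theorem numbers refer to arXiv:1212.6744.

\end{thebibliography}
\end{document}
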